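# Integrative linear classification with guaranteed error rate improvement beyond elliptical distributions

Claude

*Autonomous unpublished manuscript*

## Summary

The known guarantee that integrating several data types improves linear discriminant analysis requires the concatenated data to be normal or elliptical. This excludes even two independent nonnormal types. We show that without ellipticity the guarantee fails for Fisher's rule, logistic regression and the support vector machine. We then construct a classifier that restores it for any two centrally symmetric log-concave classes with comparable covariances, and for their heavy-tailed analogues. With $d$ variables and sample size of order $n$, the classifier needs $O(n^2d)$ operations, and its error exceeds that of the best linear rule $\beta^*$ by at most a multiple of $\{\|\beta^*\|_1^2(\log d)/n\}^{2/5}$. Under $s$-sparsity and a curvature condition, a restarted version achieves $\{s(\log d)/n\}^{2/3}$. Both rates are minimax optimal, with no logarithmic loss, and they are the thresholds for guaranteed improvement. A gain of larger order is recovered almost entirely, whereas no classifier can secure a fixed fraction of a gain of smaller order.

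*Some key words*: Floating body; High-dimensional classification; Integrative analysis; Log-concave distribution; Minimax rate; Order statistic.

## 1. Introduction

Biomedical studies often record several types of measurement on each subject, in the expectation that a joint analysis will classify better than any one type. Li & Li (2018) turned this expectation into a theorem. Their regularized Fisher rule asymptotically beats single-type discriminant analysis when the additional types raise the Mahalanobis distance by a fixed amount and the discriminant direction is weakly sparse. The proof uses the optimality of Fisher's rule for normal and elliptical classes. Much of high-dimensional discriminant analysis rests on the same property (Shao et al., 2011; Cai & Liu, 2011; Cai & Zhang, 2019; Feng, 2026).

Ellipticity is especially restrictive for multi-type data. It forces all variables, from whichever instrument, to have the same marginal shape, and independent blocks are jointly elliptical only if they are normal (Kelker, 1970). Without it, the Mahalanobis distance does not determine the error. Three questions then arise: when does a new data type help, can the gain be realized by a feasible computation, and how many subjects are needed?

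Minimizing the error over linear rules is NP-hard in general (Guruswami & Raghavendra, 2009). For log-concave predictors with arbitrary labels, the method of Kalai et al. (2008) is polynomial only at fixed accuracy; see Zheng (2026) for recent work in that setting. In high dimensions, Mukherjee et al. (2021) studied combinatorial minimization of the empirical error. Feng et al. (2022) smoothed the error and obtained nonstandard rates, including the exponent in our Theorem 3. Their algorithm is confined to a region where the empirical criterion is assumed to be restricted strongly convex.

In this article, we answer the three questions for a nonparametric family that contains all symmetric log-concave distributions. A linear rule can be improved in both classes exactly when the class means differ on its decision boundary. A classifier based on order statistics attains the best linear error in polynomial time, without an initial estimate, and with a sample size logarithmic in the number of variables. Matching lower bounds, valid for all classifiers, identify the smallest improvement that can be guaranteed. To our knowledge, neither the minimax rates nor a polynomial-time method attaining them was known for this family.

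Our geometric input is the theorem of Meyer & Reisner (1991) and Bobkov (2010) that quantiles of projections are convex in the direction. Lagoa et al. (2005) used this convexity for chance constraints. Anderson & Rademacher (2020) used it to compute depth regions from samples of size polynomial in the dimension. Sample quantiles are not convex, and when the dimension exceeds the sample size they are not uniformly accurate either. We instead use expected order statistics of small batches, which are exactly convex and have unbiased gradient estimators.

## 2. Methodology

### 2·1. Error of linear rules

Let $Y\in\{0,1\}$ be the label, and let $X\in\mathbb R^d$, $d\ge2$, concatenate $M$ data types. Class $k$ has mean $\mu_k$ and covariance $\Sigma_k$, and $Z_k$ has the law of $X-\mu_k$ given $Y=k$. Put $\delta=\mu_0-\mu_1$ and $\sigma_k(\beta)=(\beta^{\mathrm T}\Sigma_k\beta)^{1/2}$. The linear rule $(\beta,b)$ assigns $x$ to class 0 when $\beta^{\mathrm T}x\ge b$. Its error $R(\beta,b)$ averages the two class errors with known weights $\pi_0,\pi_1$, which equal $1/2$ in all examples and lower bounds.

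*Condition* 1. For some $\nu>2$, each $Z_k$ has an even density $V_k^{-(d+\nu)}$, where $V_k:\mathbb R^d\to(0,\infty]$ is convex.

These are the symmetric $(-1/\nu)$-concave laws of Borell (1975). They include the multivariate $t$ with more than two degrees of freedom and every even log-concave density. In particular, they include concatenations of independent normal, Laplace, logistic and uniform types, and invertible linear transformations of these. The two classes may differ in shape and covariance.

Integration by Fisher's rule can be harmful in this family. Let the first type be uniform on $\pm0{\cdot}99+[-1,1]$, and let the second be $N(\pm1,1)$, independently given the class. The first type alone has error 0·5%. The population Fisher direction $(2{\cdot}97,1)$ has error 1·5%, although the direction $(1,0{\cdot}01)$ has error 0·2%. Other convex losses also fail.

**Proposition 1.** *Let $\ell$ be a nonnegative convex function of at most exponential growth, differentiable at zero with $\ell'(0)<0$. There is a model with two scalar types and common, even, log-concave noise in which the second type increases the Mahalanobis distance, yet every minimizer of $E[\ell\{(1-2Y)(\beta^{\mathrm T}X-b)\}]$ has larger error than Fisher's rule on the first type alone.*

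This covers the squared, logistic, hinge and exponential losses. It was known that such losses can miss the best linear rule (Feng et al., 2022, § 1). Proposition 1 shows that they can reverse the effect of integration under log-concavity.

Define $q_k(t,\beta)$ by $\mathrm{pr}\{\beta^{\mathrm T}Z_k>q_k(t,\beta)\}=t$, with $q_k(t,0)=0$. For $\beta\ne0$, the class errors are at most $t_0,t_1$ exactly when $\beta^{\mathrm T}\mu_1+q_1(t_1,\beta)\le b\le\beta^{\mathrm T}\mu_0-q_0(t_0,\beta)$. Such a threshold exists if and only if
$$
\delta^{\mathrm T}\beta\ge Q(\beta),\qquad Q(\beta)=q_0(t_0,\beta)+q_1(t_1,\beta).\tag{1}
$$
Strict inequality means that both errors can be made strictly smaller. Anderson & Bahadur (1962) used this reduction for normal classes. We combine it with the following published result.

**Lemma 1** (Meyer & Reisner, 1991; Bobkov, 2010). *Under Condition 1, $q_k(t,\cdot)$ is a norm for every $0<t<1/2$.*

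Equivalently, $q_k(t,\cdot)$ is the support function of a convex floating body. Meyer and Reisner treated uniform laws on symmetric convex bodies, and Bobkov's extension covers symmetric $\kappa$-concave laws with $\kappa>-1$.

**Proposition 2.** *Assume Condition 1. Let $(\beta,b)$ have both class errors in $(0,1/2)$, and put $\xi_k=E(X\mid\beta^{\mathrm T}X=b,Y=k)$. Some linear rule has both class errors strictly smaller if and only if $\xi_0\ne\xi_1$.*

Thus the value of a new data type is decided by the subjects on the current boundary. For normal classes with common covariance and Fisher's rule on the first type, the new block of $\xi_0-\xi_1$ is $\delta_2-\Sigma_{21}\Sigma_{11}^{-1}\delta_1$. This recovers the criterion in Proposition 1 of Li & Li (2018).

### 2·2. The integrative quasi-range classifier

Fix an integer $K$, put $m=K^2$, and choose ranks $K<r_k\le m/2-K$. A batch consists of $m$ subjects from each class. Given $\beta$, list those in class $k$ as $X_{k[1]},\ldots,X_{k[m]}$ in decreasing order of $\beta^{\mathrm T}X$, and define
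$$
G(\beta)=\frac1{2(2K+1)}\sum_{k=0}^1\ \sum_{|i-r_k|\le K}\bigl(X_{k[i]}-X_{k[m+1-i]}\bigr),\qquad N(\beta)=E\{\beta^{\mathrm T}G(\beta)\}.
$$
The expected quasi-range $N$ approximates $Q$ at the levels $t_k=r_k/(m+1)$. Given a centre $\beta^0$ and radius $B$, we seek to
$$
\underset{\|\beta-\beta^0\|_1\le B}{\text{minimize}}\quad F(\beta)=\tfrac12N(\beta)^2-\delta^{\mathrm T}\beta.\tag{2}
$$
For elliptical classes with common covariance, $N(\beta)^2$ is proportional to $\beta^{\mathrm T}\Sigma\beta$, so $F$ is Fisher's criterion up to scale. Under Condition 1, $N$ remains a norm and (2) is convex.

## 3. Estimation

We solve (2) by the exponentiated gradient method of Kivinen & Warmuth (1997), with gradients clipped by $\psi(x)=\min\{\max(x,-1),1\}$.

*Algorithm* 1. The quasi-range gradient algorithm, with step size $\eta$.

> Set $\theta=0\in\mathbb R^d$. For $i=1,\ldots,T$:
>
> 1. Set $\beta^{(i)}_j=\beta^0_j+B\sinh(\theta_j)/\sum_{l=1}^d\cosh(\theta_l)$ for every $j$.
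> 2. From two fresh batches, compute copies $G,G'$ of $G(\beta^{(i)})$. Let $\hat\delta$ be the difference of class means in the first batch.
> 3. Set $g=(\beta^{(i)\mathrm T}G')G-\hat\delta$, and replace each $\theta_j$ by $\theta_j-\psi(\eta Bg_j)$.
>
> Return $\bar\beta=T^{-1}\sum_i\beta^{(i)}$.

Suppose that each class has $2n$ subjects. On the first $n$, we run Algorithm 1 with $\beta^0=0$ and $T=\lfloor n/(2K^2)\rfloor$. We do so for all admissible ranks and all $K\le n^{1/5}$, $B\le n$ and $1/\eta\le n^3$ in $\{1,2,4,\ldots\}$. On the other $n$, we select the output and threshold with the smallest empirical error. We write $R_n$ for the error of the selected rule given the data.

There are $O(n^{4/5}\log^2n)$ runs, each costing $O\{n(d+\log n)\}$ operations, so the total cost is $O(n^2d)$. No constant of the model has to be supplied.

Under exact sparsity we use restarts, an idea applied to sparse stochastic optimization by Agarwal et al. (2012). Each stage uses fresh subjects, halves $B$, and is centred at the previous output with all but its $s$ largest coefficients in absolute value set to zero. The schedule is given in (A6).

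## 4. Theory

We compare $R_n$ with the error $R^*$ of a benchmark linear rule $(\beta^*,b^*)$. The main case is the best linear rule on all $M$ types, but any rule satisfying Condition 3 is allowed.

*Condition* 2. For $k=0,1$, the diagonal entries of $\Sigma_k$ and the distance $\delta^{\mathrm T}\Sigma_k^{-1}\delta$ are at most $c_0$, and $c_0\Sigma_{1-k}-\Sigma_k$ is positive semidefinite.

*Condition* 3. The benchmark has class errors $t_0,t_1\in[\tau,1/2-\tau]$ for some $\tau>0$, and is scaled so that $\delta^{\mathrm T}\beta^*=1$.

Condition 2 allows arbitrarily ill-conditioned covariance matrices. Condition 3 excludes nearly perfect and nearly useless rules. The scaling is no restriction, since $\delta^{\mathrm T}\beta^*=Q(\beta^*)>0$. Below, $c$ and $C$ denote positive constants depending only on $\nu,c_0,\tau$.

**Theorem 1.** *Under Conditions 1–3,*
$$
E\{(R_n-R^*)_+\}\le C\rho_n,\qquad \rho_n=\left(\frac{\|\beta^*\|_1^2\log d}{n}\right)^{2/5}.
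$$

Let $R_{\rm s}$ be the infimum of the errors of linear rules that use a single type. Every single-type linear classifier, however it is trained, has error at least $R_{\rm s}$. The gain available from integration is $\Gamma=R_{\rm s}-R^*$. Markov's inequality and Theorem 1 give the guarantee.

**Theorem 2.** *Assume Conditions 1–3 and $\Gamma>0$. For every $0<\gamma<1$,*
$$
\mathrm{pr}\{R_n\le R_{\rm s}-(1-\gamma)\Gamma\}\ge1-C\rho_n/(\gamma\Gamma).
$$

For a fixed gain, improvement therefore requires only $\|\beta^*\|_1^2\log d=o(n)$. For bounded $M$ and Mahalanobis distance, Li & Li (2018) require $\|\beta^*\|_1^4\log d=o(n)$, together with ellipticity, a common covariance and fourth moments.

A faster rate holds when the best linear rule is sparse and well identified. For a rule scaled to $\delta^{\mathrm T}\beta=1$, let
$$
\mathcal D(\beta,b)^2=\sum_{k=0}^1E[\{(\beta-\beta^*)^{\mathrm T}X-(b-b^*)\}^2\mid Y=k],
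$$
and put $\mathcal D=\infty$ for rules with $\delta^{\mathrm T}\beta\le0$.

*Condition* 4. The vector $\beta^*$ has at most $s$ nonzero entries, $\lambda_{\min}(\Sigma_k)\ge1/c_0$, and every linear rule satisfies $R(\beta,b)-R^*\ge\min\{1,\mathcal D(\beta,b)^2\}/c_0$.

**Theorem 3.** *Assume Conditions 1–4 and $d\ge n$, and let $0<\alpha<1$. Given $s$, $\alpha$ and the constants in the conditions, the restarted classifier runs in polynomial time and, with probability at least $1-\alpha-1/n$,*
$$
R_n-R^*\le C\alpha^{-5/3}\{s(\log d)/n\}^{2/3}.
$$

The next theorem shows that neither rate can be improved, even by nonlinear classifiers with unlimited computation.

**Theorem 4.** *For each $0<\gamma<1$ there is $c_\gamma>0$ such that the following holds for all large $n$ and all $d>n^2$. Suppose that either*

(i) *$B\ge2$, $B^2\log d\le n$ and $0<\Gamma_0\le c_\gamma\{B^2(\log d)/n\}^{2/5}$; or*

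(ii) *$s\ge2$, $s\log d\le n$ and $0<\Gamma_0\le c_\gamma\{s(\log d)/n\}^{2/3}$.*

*For every classifier, with error $R_n$, there is a two-type model with common, even, log-concave noise in which the best linear rule has gain $\Gamma\asymp\Gamma_0$, but*
$$
E\{(R_{\rm s}-R_n)_+\}\le\gamma\Gamma,\qquad\text{and hence}\qquad E(R_n)-R^*\ge(1-\gamma)\Gamma.
$$
*The model satisfies Conditions 1–3, together with $\|\beta^*\|_1\le B$ in case* (i) *and Condition 4 in case* (ii)*. The constants in these conditions and in $\asymp$ are universal.*

Theorems 1–4 determine the order of the smallest gain that can be realized uniformly. They also give the cost of leaving the elliptical family. For bounded $\|\beta^*\|_1$, the exponent $1/2$ of Li & Li (2018) becomes $2/5$. Under exact sparsity, the normal-theory exponent 1 of Cai & Zhang (2019) becomes $2/3$. The loss occurs because the information about the best rule may lie in a thin layer around the decision boundary.

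## 5. Integrative classification with asymmetric distributions

Symmetry can be dropped if performance is measured by the area under the receiver operating characteristic curve. This is $\mathrm{AUC}(\beta)=\mathrm{pr}\{\beta^{\mathrm T}(X_0-X_1)>0\}$, where $X_0,X_1$ are independent draws from the two classes.

**Corollary 1.** *Let $Z_0,Z_1$ share an arbitrary log-concave density, and assume Condition 2. Suppose that $\delta^{\mathrm T}\beta^*=1$ and $1-\mathrm{AUC}(\beta^*)\in[\tau,1/2-\tau]$. From $4n$ subjects per class, one can compute $\hat\beta$ in $O(n^2d)$ operations such that $E[\{\mathrm{AUC}(\beta^*)-\mathrm{AUC}(\hat\beta)\}_+]\le C\rho_n$.*

*Proof.* Use disjoint pairs of subjects to form two equally weighted classes distributed as $\pm(X_0-X_1)$. Their noise is even and log-concave, so Theorem 1 applies. If $\delta^{\mathrm T}\beta>0$, the best threshold is zero, by symmetry and unimodality, and its error is $1-\mathrm{AUC}(\beta)$. If $\delta^{\mathrm T}\beta\le0$, the error is at least $1/2$, an excess of at least $\tau$. In both cases the loss in area is at most $1/\tau$ times the positive part of the excess error. ∎

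We do not know whether Theorem 1 itself extends to asymmetric classes. Our upper bounds concern the best linear rule, whose error can exceed the Bayes error outside the elliptical model.

## Appendix

### A·1. Projections and order statistics

Lemmas A1 and A2 use only Condition 1. Fix $k$, $\beta\ne0$ and $a\in\mathbb R^d$. Write $S=\beta^{\mathrm T}Z_k/\sigma_k(\beta)$ and $A=a^{\mathrm T}Z_k$. Let $q(u)$ be the upper $u$-quantile of $S$, let $A_j(u)=E\{A^j\mid S=q(u)\}$, and put $\mathcal I=[\tau/2,1-\tau/2]$.

**Lemma A1.** (i) *The density of $S$ is at most $C$, and $E\{|A|^j1(|S-z_0|\le|A|)\}\le C\sigma_k(a)^{j+1}$ for $j=0,1$ and all $z_0$.*

(ii) *On $\mathcal I$, the derivative $q'$ is bounded by $C$ and is $C$-Lipschitz, $A_2\le C\sigma_k(a)^2$, and $A_1$ is $C\sigma_k(a)$-Lipschitz.*

*Proof.* Write $A=\alpha_1S+\alpha_2S'$, where $S'$ is linear in $Z_k$, the pair $(S,S')$ has identity covariance, and $\alpha_1^2+\alpha_2^2=\sigma_k(a)^2$. Linear images preserve $(-1/\nu)$-concavity, so the pair has density $p=V^{-(2+\nu)}$ with $V$ convex and even (Borell, 1975). In particular, $V$ is smallest at zero.

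The set $\{V\le2V(0)\}$ is a symmetric convex neighbourhood of zero with finite area. By John's theorem, it lies between $\{|Px|<1\}$ and $\{|Px|<2\}$ for some invertible $P$. Convexity along rays gives
$$
c\,p(0)1(|Px|<1)\le p(x)\le Cp(0)(1+|Px|)^{-\nu-2}.
$$
Integration shows that $p(0)\asymp|\det P|$. Since $\nu>2$, the same bounds place the eigenvalues of $PP^{\mathrm T}$, the covariance of $P(S,S')^{\mathrm T}$, in $[c,C]$. Therefore
$$
c1(|x|\le c)\le p(x)\le C(1+|x|)^{-\nu-2}.\tag{A1}
$$
This bounds the density of $S$.

Put $\sigma=\sigma_k(a)$. If $\sigma\ge1/2$, the rest of (i) follows from $E|A|^j\le\sigma^j$. Otherwise the event lies in $\{x=(z,y):|z-z_0|\le\sigma|x|\}$, where $|x|\asymp|z_0|+|y|$. Integrating first in $z$ bounds the expectation by
$$
C\sigma^{j+1}\int(|z_0|+|y|)^{j+1}(1+|z_0|+|y|)^{-\nu-2}\,dy\le C\sigma^{j+1}.
$$

For (ii), put $\bar q=q(\tau/2)$. The density bound gives $q(\tau/4)\ge\bar q+c$. The half-plane $z\ge q(\tau/4)$ has mass at least $\tau/8$ inside a disc of radius $C$. It therefore contains a point $x_1=(z_1,y_1)$ with $|x_1|\le C$ and $p(x_1)\ge c$, so that $V(x_1)\le CV(0)$.

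For $-\bar q\le z<z'\le\bar q$, let $\lambda=(z'-z)/(z_1-z)\le C(z'-z)$. Convexity gives $V\{z',(1-\lambda)y+\lambda y_1\}\le(1+C\lambda)V(z,y)$. Thus, for every function $w\ge0$,
$$
\int w(y)p(z',y)\,dy\ge\frac{1-\lambda}{(1+C\lambda)^{\nu+2}}\int w\{(1-\lambda)y+\lambda y_1\}p(z,y)\,dy.\tag{A2}
$$
Using $-x_1$ gives the analogous inequality with $z$ and $z'$ exchanged. Take $w=1$, $y^2$ and $(y+1)^2$, and use (A1). It follows that $I_j(z)=\int y^jp(z,y)\,dy$ is bounded by $C$ and is $C$-Lipschitz on $[-\bar q,\bar q]$ for $j=0,1,2$. Taking $z=0$ and $w=1$ in (A2), and using symmetry, gives $I_0\ge c$ there. Finally, $q'=-1/I_0(q)$ and the conditional moments of $S'$ are $I_j/I_0$, which proves (ii). ∎

Let $Z_{k[i]}=X_{k[i]}-\mu_k$, and define
$$
G_k(\beta)=(2K+1)^{-1}\sum_{|i-r_k|\le K}Z_{k[i]},\qquad N_k(\beta)=E\{\beta^{\mathrm T}G_k(\beta)\}.
$$
By symmetry, the class-$k$ term of $G(\beta)$ is the average of two vectors, each distributed as $G_k(\beta)$. Hence $N=N_0+N_1$.

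**Lemma A2.** *Let $t_k\in[\tau,1/2-\tau]$, $|r_k/(m+1)-t_k|\le2/m$ and $K\ge C$. Then $N_k$ is a norm, and*

(i) $|N_k(\beta)-q_k(t_k,\beta)|\le C\sigma_k(\beta)/K^2$;

(ii) $E[\{a^{\mathrm T}G_k(\beta)-A_1(t_k)\}^2]\le C\sigma_k(a)^2/K$;

(iii) $|N_k(\beta+a)-N_k(\beta)-a^{\mathrm T}EG_k(\beta)|\le CK\sigma_k(a)^2/\sigma_k(\beta)$.

*Proof.* The subject of rank $i$ has standardized score $q(U_{(i)})$, where $U_{(i)}$ has the beta density with parameters $(i,m+1-i)$. Let $\omega$ be the average of these densities over $|i-r_k|\le K$. As $i\le m/2$, we have $\omega(u)>\omega(1-u)$ on $(0,1/2)$. By symmetry,
$$
N_k(\beta)=\int_0^1q_k(u,\beta)\omega(u)\,du=\int_0^{1/2}q_k(u,\beta)\{\omega(u)-\omega(1-u)\}\,du,
$$
which is a norm by Lemma 1.

By homogeneity, take $\sigma_k(\beta)=1$. We have
$$
\Bigl|\int(u-t_k)\omega\Bigr|+\int(u-t_k)^2\omega\le\frac Cm,\qquad\sup_{u\notin\mathcal I}\omega(u)\le\frac Cm,\qquad\int|\omega'|\le CK.\tag{A3}
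$$
The first bound follows from the beta moments. Each beta density equals $m\,\mathrm{pr}\{\mathrm{Bin}(m-1,u)=i-1\}$, so Hoeffding's inequality gives the second. Each is unimodal with maximum at most $Cm^{1/2}$, by Stirling's formula, which gives the third.

For (i), expand $q$ to first order at $t_k$. The remainder is at most $C(u-t_k)^2$ on $\mathcal I$, and its absolute integral over $(0,1)$ is at most $C$. Now apply (A3).

For (ii), the ordered subjects are independent given their scores. The expectation is thus at most
$$
(2K+1)^{-1}\int A_2\,\omega+\int\{A_1-A_1(t_k)\}^2\omega.
$$
On $\mathcal I$, use Lemma A1(ii) and (A3). Outside $\mathcal I$, use (A3), $A_1^2\le A_2$ and $\int_0^1A_2=\sigma_k(a)^2$.

For (iii), let $L_u(\beta)=\int_0^uq_k(t,\beta)\,dt$. This tail integral has the standard representations (see Rockafellar & Uryasev, 2000)
$$
L_u(\beta)=\max_{\mathrm{pr}(\Omega)=u}E(\beta^{\mathrm T}Z_k1_\Omega)=\min_z\,[uz+E\{(\beta^{\mathrm T}Z_k-z)_+\}].
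$$
Insert $\Omega=\{S>q(u)\}$ and $z=q(u)$ in the representations for $\beta+a$. By Lemma A1(i),
$$
0\le L_u(\beta+a)-L_u(\beta)-\int_0^uA_1\le E[|A|1\{|S-q(u)|\le|A|\}]\le C\sigma_k(a)^2.
$$
Integration by parts gives $N_k=-\int L_u\,\omega'(u)\,du$ and $a^{\mathrm T}EG_k=-\int(\int_0^uA_1)\,\omega'(u)\,du$. The last bound in (A3) completes the proof. ∎

### A·2. Analysis of Algorithm 1

The next lemma adapts the analysis of smooth stochastic mirror descent (Lan, 2012). It needs only coordinatewise variances, which avoids logarithmic losses and higher moment conditions.

**Lemma A3.** *Let $F$ be convex and differentiable, with minimum $F_*$ on $\{\|\beta-\beta^0\|_1\le B\}$. Suppose that on this ball*
$$
\|\nabla F\|_\infty\le LB,\qquad F(\beta+a)\le F(\beta)+a^{\mathrm T}\nabla F(\beta)+L\|a\|_1^2.
$$
*Suppose also that, given the past, $E(g)=\nabla F(\beta)$ and $\mathrm{var}(g_j)\le v\{1+F(\beta)-F_*\}$ at the current iterate $\beta$. If $\eta B^2(L+v)$ is below a universal constant, then*
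$$
EF(\bar\beta)-F_*\le C\{(\log d)/(\eta T)+\eta B^2v\}.
$$

*Proof.* List the vectors $\pm Be_j$, where $e_j$ are the coordinate vectors, as $z_1,\ldots,z_{2d}$. The iterate is $\beta=\beta^0+\sum_jp_jz_j$. The weights start uniform and are updated by $p'_j\propto p_j\exp(-u_j)$, where $u_j=\psi(\eta z_j^{\mathrm T}g)$.

Condition on the past, and put
$$
e=F(\beta)-F_*,\quad\lambda_j=\eta z_j^{\mathrm T}\nabla F(\beta),\quad\kappa=\eta LB^2,\quad\zeta=\eta^2B^2v(1+e).
$$
Since $|\lambda_j|\le\kappa\le1/2$, we have $E(u_j-\lambda_j)^2\le\zeta$. Also $|x-\psi(x)|\le(x-\lambda_j)^2$ for all $x$, so $|Eu_j-\lambda_j|\le\zeta$. Let $D$ and $D_0$ be the variances of $u$ and $\lambda$ under the weights $p$. Then $D\le1$ and $ED\le2D_0+2\zeta$.

Let $p^*$ be weights representing a minimizer, and let $H(p)$ be the Kullback–Leibler divergence of $p^*$ from $p$. Put $\tilde u_j=u_j-p^{\mathrm T}u$. As $|\tilde u_j|\le2$, we have $1\le\sum_jp_j\exp(-\tilde u_j)\le1+CD$. Therefore $H(p')-H(p)\le(p^*-p)^{\mathrm T}u+CD$, and convexity of $F$ gives
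$$
E\{H(p')-H(p)\}\le-\eta e+C_1(D_0+\zeta).
$$

The same expansion shows that $\sum_j|p'_j-p_j+p_j\tilde u_j|\le CD$, and hence $\|p'-p\|_1^2\le CD$. For the next iterate $\beta'$, smoothness yields
$$
\eta\{F(\beta')-F(\beta)\}\le-\mathrm{cov}_p(\lambda,u)+C\kappa D.
$$
Now $\mathrm{cov}_p(\lambda,u)\ge\{D_0-\mathrm{var}_p(u-\lambda)\}/2$. For small $\kappa$, the right-hand side above thus has expectation at most $-D_0/4+\zeta$.

The nonnegative potential $H(p)+4C_1\eta\{F(\beta)-F_*\}$ therefore has expected increment at most
$$
-\eta e+5C_1\zeta\le-\eta e/2+5C_1\eta^2B^2v.
$$
Its initial value is at most $\log(2d)+4C_1\kappa$. Sum over the iterations and apply Jensen's inequality. ∎

From now on $Q$ is taken at the class errors of the benchmark, so $Q(\beta^*)=1$. Define
$$
\mathcal E(\beta)=\{Q(\beta)^2/2-\delta^{\mathrm T}\beta+1/2\}_+.
$$

**Lemma A4.** *Assume Conditions 1–3.*

(i) *For every $\beta$, some $b$ satisfies $R(\beta,b)\le R^*+C\mathcal E(\beta)$.*

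(ii) *Let $K$ and the ranks be as in Lemma A2, with $KB\ge1$ and $\|\beta^*-\beta^0\|_1\le B$. If $c_1/2\le\eta KB^2\le c_1$ for a small enough constant $c_1$, then*
$$
E\,\mathcal E(\bar\beta)\le C\{KB^2(\log d)/T+K^{-2}\}.
$$

*Proof.* Write $\sigma=\sigma_0\asymp\sigma_1$. The density bound and Chebyshev's inequality give $Q\asymp\sigma$.

For (i), we may assume that $\mathcal E=\mathcal E(\beta)$ is below a small constant. Then $\beta\ne0$, and
$$
\delta^{\mathrm T}\beta\ge\{Q(\beta)^2+1-2\mathcal E\}/2\ge(1-2\mathcal E)Q(\beta).
$$
By the density bound, raising $t_k$ by $x$ lowers $q_k(t_k,\beta)$ by at least $cx\sigma(\beta)$. Hence (1) holds at the levels $t_k+C\mathcal E$.

For (ii), Lemma A2(i) gives $|N-Q|\le C\sigma/K^2$. Thus $N\asymp\sigma$ and $F_*\le F(\beta^*)\le-1/2+C/K^2\le0$. Since $|\delta^{\mathrm T}\beta|\le C\sigma(\beta)$, on the ball we have
$$
\sigma(\beta)^2\le C\{1+F(\beta)-F_*\}.\tag{A4}
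$$

We check the assumptions of Lemma A3. Lemma A2(iii) gives $\nabla N=EG$ away from zero, so $E(g)=\nabla F$ by independence of the batches. Combining it with $|N(\beta+a)-N(\beta)|\le C\sigma(a)$ and $\sigma(a)\le C\|a\|_1$ gives the smoothness inequality with $L=CK$. At $\beta=0$, both statements are immediate.

Next, $\|\nabla N\|_\infty\le\max_jN(e_j)\le C$ and $\|\delta\|_\infty\le C$. Thus $\|\nabla F\|_\infty\le C(1+B)\le CKB$ on the ball. Lemma A2(ii) and independence give $\mathrm{var}(g_j)\le C\{1+\sigma(\beta)^2\}/K$, so (A4) permits $v=C/K$.

Lemma A3 now gives the stated bound for $EF(\bar\beta)-F_*$. Finally,
$$
\mathcal E(\bar\beta)\le F(\bar\beta)-F_*+C\{1+\sigma(\bar\beta)^2\}/K^2,
$$
and (A4) completes the proof. ∎

### A·3. Proofs of Theorems 1 and 3

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, § 5.1) in the following form. Suppose that a class of sets picks out at most $n^C$ subsets of any $2n$ points. With probability at least $1-1/(2n)$, each set of probability $P$ has empirical frequency within $C\{(P\lambda_n)^{1/2}+\lambda_n\}$ of $P$, where $\lambda_n=(\log n)/n$.

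Condition on the fitting sample, and apply this in each class to the set differences between the candidate half-spaces and the benchmark. There are polynomially many directions, each with a nested family of half-spaces. With probability at least $1-1/n$, every candidate rule therefore satisfies
$$
|(\hat R-\hat R^*)-(R-R^*)|\le C\{(P_{\rm dis}\lambda_n)^{1/2}+\lambda_n\}.\tag{A5}
$$
Here hats denote validation errors, and $P_{\rm dis}$ is the probability of disagreeing with the benchmark, summed over the classes.

*Proof of Theorem 1.* Since $\delta^{\mathrm T}\beta^*=1$, we have $\|\beta^*\|_1\ge c$. We may assume that $\rho_n$ is below a small constant. Let $B$ be the least power of two not below $\max(1,\|\beta^*\|_1)$, and let $K$ be the largest power of two not above $[n/\{B^2\log(2d)\}]^{1/5}$.

The grid contains this pair, together with ranks and a step size satisfying Lemma A4. As $T\ge n/(4K^2)$, that run has
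$$
E\,\mathcal E(\bar\beta)\le C\{K^3B^2(\log d)/n+K^{-2}\}\le C\rho_n.
$$
Lemma A4(i) and (A5) give $E\{(R_n-R^*)_+\}\le C\rho_n+C\lambda_n^{1/2}\le C\rho_n$, because $\rho_n\ge cn^{-2/5}$. ∎

*Proof of Theorem 3.* Suppose that $\mathcal E=\mathcal E(\beta)\le e_0$ for a small constant $e_0$. Then $\lambda=\delta^{\mathrm T}\beta>0$. Lemma A4(i) and Condition 4 give $\|\beta/\lambda-\beta^*\|_2^2\le C\mathcal E$. The benchmark is optimal, so (1) implies $Q(\beta)\ge\lambda$, whence $(\lambda-1)^2\le2\mathcal E$. Since $\|\beta^*\|_2\le C\sigma_0(\beta^*)\le C$, we obtain $\|\beta-\beta^*\|_2\le C\mathcal E^{1/2}$. Keeping the $s$ largest coefficients at most doubles this distance, and leaves an $\ell_1$ distance of at most $C(s\mathcal E)^{1/2}$.

Start at $\beta^0=0$. For stages $j=1,\ldots,J$, set
$$
\alpha_j=\frac{\alpha}{4}2^{-(J-j)/2},\quad B_j=C_2s^{1/2}2^{-j},\quad K_j=\lceil C_32^j\alpha_j^{-1/2}\rceil,\quad T_j=\lceil K_j^3B_j^2\log d\rceil,\tag{A6}
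$$
with $\eta_j=c_1/(K_jB_j^2)$. The number of subjects used per class is
$$
\sum_j2K_j^2T_j\le C\alpha^{-5/2}s\log d\sum_j2^{3j+5(J-j)/4}\le C\alpha^{-5/2}8^Js\log d.
$$
Choose the largest $J$ for which the last bound is at most $n$. If there is no such $J\ge1$, the theorem is trivial.

Repeat the procedure for every pair of levels in $(0,1/2)$ that are multiples of $1/n$. For level $t$, use the rank nearest to $t(K_j^2+1)$, and discard inadmissible runs. Select among the final outputs by validation. This takes polynomial time, and one pair of levels satisfies the rank condition of Lemma A2 at every stage.

For that pair, call stage $j$ successful if its output has $\mathcal E\le e_04^{-j}$. For large $C_2$, the first ball contains $\beta^*$, and so does the ball following any successful stage. For large $C_3$, Lemma A4(ii) and Markov's inequality then bound the conditional probability of failure at stage $j$ by $\alpha_j$. As $\sum_j\alpha_j\le\alpha$, with probability at least $1-\alpha$ some candidate has excess error at most $C4^{-J}\le C\alpha^{-5/3}\{s(\log d)/n\}^{2/3}$.

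It remains to control validation. A rule can disagree with the benchmark only if $|\beta^{*\mathrm T}X-b^*|$ is at most the absolute difference of the two scores. Split that difference into its class mean and its centred part. The two bounds in Lemma A1(i) give
$$
P_{\rm dis}\le C\min(1,\mathcal D)\le C(R-R^*)^{1/2}.
$$
By Young's inequality, the right-hand side of (A5) is at most $(R-R^*)/2+C\lambda_n^{2/3}$. The selected excess error is thus at most three times that of any candidate, plus $C\lambda_n^{2/3}$. The last term is absorbed because $d\ge n$. ∎

### A·4. Proof of Theorem 4

Put $h=\Gamma_0^{1/2}$, and take $c_\gamma\le1/16$, so that $h\le1/4$. In case (i), let $\rho=\{B^2(\log d)/n\}^{2/5}$ and $s'=\lfloor(B-1)^2/\rho\rfloor$. In case (ii), let $s'=s-1$. In both cases,
$$
1\le s'\le n,\qquad nh^3\le8c_\gamma^{3/2}s'\log d.\tag{A7}
$$

*Step 1: the models.* Write $x=(z,y)$, with first type $z\in\mathbb R$ and second type $y\in\mathbb R^{d-1}$. Let $f\propto\exp(-W)$, where $W$ is even and continuously differentiable, with
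$$
W''(z)=1+h^{-1}1(\,||z|-1|\le h).
$$
Then $|z|\le|W'(z)|\le|z|+2$. Hence $f$ is bounded, Lipschitz, and bounded below on $[-5,5]$, uniformly in $h$.

Fix a smooth even function $\chi$ supported on $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Put $\chi_h(z)=\chi\{(z-1)/h\}-\chi\{(z+1)/h\}$, which is odd. Let $\phi$ be the standard normal density on $\mathbb R^{d-1}$. For a unit vector $v$, take $\mu_0=-\mu_1=(1,0)$ and the noise density
$$
p_v(z,y)=f(z)\phi(y)\{1+a\chi_h(z)\sin(v^{\mathrm T}y)\},\qquad a=\epsilon h,
$$
where $\epsilon$ is a small universal constant.

This density is even, with marginals $f$ and $\phi$. The Hessian of the logarithm of the last factor vanishes outside the strips $||z|-1|\le h$. Inside them, its $zz$, $zy$ and $yy$ blocks are $O(\epsilon/h)$, $O(\epsilon)$ and $O(\epsilon h)$, while $W''\ge1/h$. Thus $p_v$ is log-concave. The cross-covariance has norm $O(a)$, so the covariance has eigenvalues in $[c,C]$, and Conditions 1 and 2 hold.

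The second type alone is uninformative. The best rule on the first is $z\ge0$, so $R_{\rm s}=\int_1^\infty f\in[c,1/2-c]$.

The difference of the class densities is $\phi(y)\{D(z)+aU(z)\sin(v^{\mathrm T}y)\}$, where
$$
D(z)=f(z-1)-f(z+1),\qquad U(z)=(f\chi_h)(z-1)-(f\chi_h)(z+1).
$$
The function $D$ is odd, with $|D'|\le C$ everywhere and $D'\ge c$ on $[-1/2,1/2]$. For $z>0$ we have $W(z+1)-W(z-1)\ge2z$. Therefore $D(z)>0$ for $z>0$, and $D(z)\ge cz$ on $[0,3]$. The function $U$ vanishes outside $[-3,3]$, and satisfies $|U|\le C$, $|U'|\le C/h$ and $U(0)=-2f(1)$.

*Step 2: the best linear rule.* The classes are translates, so rules with $\delta^{\mathrm T}\beta\le0$ have error at least $1/2$. Every other linear rule has the form $z\ge\xi$, where $\xi=b+w^{\mathrm T}y$. Its error is $R_{\rm s}+H(b,w)$, where
$$
H(b,w)=\frac12E\int_0^\xi\{D(z)+aU(z)\sin(v^{\mathrm T}y)\}\,dz,\qquad y\sim\phi.
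$$
The second derivative of $H$ in a unit direction $(b',w')$ is
$$
\tfrac12E[\{D'(\xi)+aU'(\xi)\sin(v^{\mathrm T}y)\}(b'+w'^{\mathrm T}y)^2].
$$
It is at most $C$, and at least $c-C\,\mathrm{pr}(|\xi|>1/2)^{1/2}-C\epsilon$. Hence $H$ is strongly convex on a ball of universal radius about zero. Outside that ball, $H\ge cE\min(\xi^2,1)-Ca\ge c'>0$ for small $\epsilon$.

Moreover, $H(0)=0$ and $\nabla H(0)=-af(1)e^{-1/2}(0,v)$. It follows that $H$ has a unique minimizer, of norm at most $Ca$, and that $\Gamma\asymp a^2\asymp\Gamma_0$. The same bounds give the growth requirement in Condition 4, because $2\mathcal D^2$ is the squared distance from $(b,w)$ to the minimizer.

The function $H$ is unchanged by $b\mapsto-b$ and by orthogonal maps of $w$ that fix $v$. The minimizer therefore has $b=0$ and $w$ parallel to $v$. Both class errors equal $R_{\rm s}-O(a^2)$, which gives Condition 3. If $v$ has $s'$ nonzero entries, then $\beta^*=(1,-w)/2$ has at most $s'+1$ nonzero entries, and $\|\beta^*\|_1\le1+h(s')^{1/2}$. These are the required sparsity bounds.

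*Step 3: one rule gains in few models.* For any fixed decision rule, let $\Lambda_v$ be $R_{\rm s}$ minus its error in model $v$. If $\Omega$ is the set where it disagrees with the rule $z\ge0$, then
$$
\Lambda_v=-\frac12\int_\Omega\{|D(z)|+a\,\mathrm{sgn}(z)U(z)\sin(v^{\mathrm T}y)\}\phi(y)\,dz\,dy.
$$
Given $v_1,\ldots,v_J$, put $\bar S=J^{-1}\sum_j\sin(v_j^{\mathrm T}y)$. For unit vectors, $E\{\sin(u^{\mathrm T}y)\sin(v^{\mathrm T}y)\}=e^{-1}\sinh(u^{\mathrm T}v)$. Consequently,
$$
\frac1J\sum_j\Lambda_{v_j}\le E\int(Ca|\bar S|-c|z|)_+\,dz\le Ca^2E(\bar S^2)\le C_4\Gamma\Bigl(\frac1J+\max_{i\ne j}|v_i^{\mathrm T}v_j|\Bigr).
$$
The case $J=1$ gives $\Lambda_v\le C_4\Gamma$. There are also $J$ and $0<\zeta<1$, depending only on $\gamma$, such that $\mathcal S=\{v:\Lambda_v>\gamma\Gamma/2\}$ contains no $J$ vectors with all pairwise absolute inner products at most $\zeta$. By taking a maximal such collection, we can cover $\mathcal S$ by fewer than $J$ sets $\{v:|u^{\mathrm T}v|>\zeta\}$ with $u\in\mathcal S$.

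*Step 4: the information bound.* Form $s'$ disjoint blocks of $L=\lfloor(d-1)/s'\rfloor\ge d^{1/2}/2$ coordinates. Draw $v$ by placing the value $(s')^{-1/2}$ at one uniformly chosen position in each block, and restrict Step 3 to these vectors. For a fixed such $u$, we have $\mathrm{pr}(u^{\mathrm T}v>\zeta)\le2^{s'}L^{-\zeta s'}$. Thus $\mathcal S$ has prior probability at most $d^{-\zeta s'/4}$ for large $d$, whatever the rule.

Compare the joint law of $v$ and the data with the law under which the noise density is $f\phi$, independently of $v$. Under the latter law, the fitted rule has $v\in\mathcal S$ with probability at most $d^{-\zeta s'/4}$. The Kullback–Leibler divergence per subject is bounded by the chi-squared divergence, which is at most $a^2\int f\chi_h^2\le Ch^3$. The data-processing inequality, as in Fano's lemma, gives
$$
\mathrm{pr}(v\in\mathcal S)\le\frac{Cnh^3+\log2}{\zeta s'(\log d)/4}
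$$
under the former law. By (A7), this is at most $\gamma/(2C_4)$ for small $c_\gamma$ and large $n$. The prior average of $E\{(\Lambda_v)_+\}$ is therefore at most $\gamma\Gamma$, and some $v$ satisfies the claim. ∎

### A·5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $Z$ be standard normal, with density $\phi$. The convex function $a\mapsto E[\ell\{a(1+Z)\}]$ tends to infinity as $|a|\to\infty$ and has negative derivative at zero. Its minimizers therefore lie in $[a_1,\infty)$ for some $a_1>0$. As $\ell$ is bounded below, there is $z_0>2$ such that
$$
\ell'\{a(1+z)\}>\ell'(0)\ge\ell'\{a(1-z)\}\qquad(a\ge a_1,\ z\ge z_0),
$$
where $\ell'$ is the right derivative.

Take a nonzero smooth odd function $\chi$, nonnegative on $(0,\infty)$ and supported on $z_0\le|z|\le z_0+1$. Let $\mu_0=-\mu_1=(1,0)$, with noise density $\phi(z)\phi(y)\{1+\epsilon\chi(z)\sin y\}$. For small $\epsilon>0$, this is even and log-concave. Its marginals are standard normal and positively correlated, so the second type increases the Mahalanobis distance.

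The likelihood ratio is $\exp(2z)$ times a factor that equals 1 for $|z|\le1$ and is $1+O(\epsilon)$ elsewhere. Thus the single-type Fisher rule $z\ge0$ is the almost everywhere unique Bayes rule. A minimizer of the expected loss with the same error must have $b=0$ and $\beta=(a,0)$ with $a\ge a_1$. At such a point, the derivative in $\beta_2$ is
$$
\epsilon E(Z\sin Z)\,E[\ell'\{a(1+Z)\}\chi(Z)]>0,
$$
a contradiction. ∎

*Proof of Proposition 2.* Let $t_0,t_1$ be the class errors, and choose $\tau$ accordingly. Apply the three parts of Lemma A2 with $K=\lceil\sigma_k(a)^{-2/3}\rceil$, and let $a\to0$. They show that $q_k(t_k,\cdot)$ is differentiable at $\beta$, with gradient $E\{Z_k\mid\beta^{\mathrm T}Z_k=q_k(t_k,\beta)\}$. This gradient is $\xi_1-\mu_1$ for $k=1$ and, by symmetry, $\mu_0-\xi_0$ for $k=0$.

The convex function $w\mapsto Q(w)-\delta^{\mathrm T}w$ thus vanishes at $\beta$ and has gradient $\xi_1-\xi_0$ there. It takes a negative value if and only if that gradient is nonzero. The result follows from (1). ∎
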